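# Cascade Coordinates and a Short Proof of Stability Equivalence for MRP-Based Attitude Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martins, Cardeira, and Oliveira introduced a hybrid algorithm that extracts modified Rodrigues parameters (MRP) from a rotation matrix. They showed that it transfers asymptotic and exponential stability between the MRP space and SO(3), provided its memory initially selects a unique quaternion. This paper gives a short proof of both results. A change of variables turns the loop on SO(3) into the MRP loop driving one auxiliary quaternion, and a path-length bound counts the extra jumps. Exponential stability transfers in both directions on balls of any finite radius, with the same rate and a uniform constant. For asymptotic stability, the converse holds for compact targets in the flow set. For other targets it requires a condition missing from the original statement, which is determined exactly. An example shows that this condition cannot be dropped and that uniform constants can fail for infinite radius.

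## I. Introduction

### A. Background and Motivation

No continuous feedback can make a single attitude of a rigid body globally asymptotically stable [3]. A common remedy is to design a hybrid controller in coordinates that cover SO(3) twice, such as unit quaternions or MRP. To run it from a measured rotation matrix, one needs a mechanism that chooses between the two coordinate values. This mechanism has states and jumps of its own, so the implemented loop differs from the one that was analyzed.

For MRP, the main result of Martins, Cardeira, and Oliveira [1, Theorems 1 and 2] states that the two loops have the same asymptotic and exponential stability properties. It has since been used for tracking on SE(3) [4]. The aim here is a proof that is easy to check.

### B. Related Work

The lifting mechanism originates with Mayhew, Sanfelice, and Teel [2], who treated quaternions and asymptotic stability. Two ideas used below are theirs: matching solutions by deleting or inserting memory resets, and bounding the drift from the memory by half the angular speed. See [2, Lemma 8 and Theorem 7], as used in [1]. The observation that exponential decay allows only finitely many resets is due to [1].

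The proof in [1] constructs atlases, applies covering-space path lifting and results of [2], and builds matching hybrid time domains recursively. For exponential stability, it locates the last reset by a geometric argument, estimates each reset time, and converts the bounds through trace identities. No shorter proof appears to have been published.

General results on hybrid cascades [5] and on transferring Lyapunov functions along simulations [6] are related, but are not needed here. The relative quaternion is a standard device in attitude tracking. The new step is to apply it to the memory state, which makes the state space, the target, and the basin Cartesian products.

### C. Contributions

As in [1], the memory is assumed to select a unique quaternion at the initial time.

1. Both equivalence theorems are derived from one change of variables and one elementary lemma on solutions. Only textbook attitude kinematics are used, and the controller needs no regularity.
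2. On a ball of any finite radius, the decay rate is preserved in both directions, and one constant serves the whole ball. The estimates in [1] have constants that depend on the initial state, and they halve the rate in the converse.
3. The limits of the statements are identified. The converse in [1, Theorem 1] is false as printed for some targets that extend outside the flow set, and it is proved here under the necessary and sufficient condition. The exponential theorem does not extend to infinite radius with uniform constants.

### D. Organization

Section II defines the two loops. Section III gives the change of variables, and Section IV compares solutions. Section V states the theorems, Section VI gives the example, and Section VII concludes. Appendices I–IV contain the entire proof of the theorems. Appendix V concerns only the example.

## II. Notation and Preliminaries

The norm $\|\cdot\|$ is Euclidean (Frobenius on matrices), and $\|x\|_S$ is the distance from $x$ to $S$. The matrix $[\omega]_\times$ represents the cross product with $\omega$. Unit quaternions $q=(q_0,q_1)\in\mathbb S^3$ are multiplied by the Hamilton product, with conjugate $q^*$ and identity $\mathbf 1$. Inside such a product, $\omega\in\mathbb R^3$ stands for $(0,\omega)$. The MRP space is the one-point compactification $\bar{\mathbb R}^3=\mathbb R^3\cup\{\infty\}$, with $\|\infty\|=\infty$. Set

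$$
\mathcal R(q)=I_3+2q_0[q_1]_\times+2[q_1]_\times^2,\qquad
\varphi(\vartheta)=\frac{(1-\|\vartheta\|^2,\;2\vartheta)}{1+\|\vartheta\|^2},
$$

$$
\Upsilon(\vartheta)=-\frac{\vartheta}{\|\vartheta\|^2},\qquad
T(\vartheta)=\tfrac14\big((1-\|\vartheta\|^2)I_3+2[\vartheta]_\times+2\vartheta\vartheta^\top\big),
$$

where $\varphi(\infty)=-\mathbf 1$ and $\Upsilon$ exchanges $0$ and $\infty$. Three standard facts are used (see, e.g., [7, Ch. 3]).

- **(F1)** The map $\mathcal R:\mathbb S^3\to\mathrm{SO}(3)$ is a surjective local diffeomorphism with fibers $\{q,-q\}$.
- **(F2)** The map $\varphi:\bar{\mathbb R}^3\to\mathbb S^3$ is a homeomorphism with $\varphi\circ\Upsilon=-\varphi$. It is smooth on $\mathbb R^3$, with smooth inverse $q\mapsto q_1/(1+q_0)$ for $q\neq-\mathbf 1$.
- **(F3)** The map $\mathcal R$ carries $\dot q=\frac12q\omega$ to $\dot R=R[\omega]_\times$. For $q\ne-\mathbf 1$, the map $\varphi^{-1}$ carries it to $\dot\vartheta=T(\vartheta)\omega$.

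Solutions of hybrid systems are understood as in [8]. They are indexed by ordinary time $t$ and jump count $j$, and each extends to a maximal solution. A solution is *complete* if $t+j$ is unbounded on its domain.

A compact set is *stable* if, for each neighborhood $U$ of it, all solutions starting in some neighborhood of it stay in $U$. Its *basin* consists of the points from which every maximal solution is bounded, complete, and convergent to the set. It is *asymptotically stable* if it is stable and its basin is a neighborhood of it. The proofs also apply unchanged to the pre-asymptotic convention of [8], in which solutions must be bounded but only complete ones must converge.

Following [9], a set $S$ is *exponentially stable on $B$ with rate $\lambda>0$* if there is $\kappa\ge1$ such that every solution starting in $B$ satisfies

$$
\|x(t,j)\|_S\le\kappa e^{-\lambda(t+j)}\|x(0,0)\|_S\qquad\text{for all }(t,j)\in\operatorname{dom}x .
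$$

Fix $\alpha\in(0,1)$, $\delta>0$, and an inertia matrix $J$. The controller has state $\rho\in\Lambda\subset\mathbb R^n$, dynamics $f$, and torque $\tau$. The maps $f$ and $\tau$ are arbitrary and may be set-valued, in which case the equations are read as inclusions. Boundedness of a solution refers to $(\omega,\rho)$, since all other variables range over compact spaces.

**The loop $\mathcal H_2$ in the covering space** has state $z=(\vartheta,\omega,\rho)\in\chi_2=\bar{\mathbb R}^3\times\mathbb R^3\times\Lambda$ and dynamics

$$
\begin{aligned}
\dot z&=F_2(z):=\big(T(\vartheta)\omega,\ J^{-1}([J\omega]_\times\omega+\tau(z)),\ f(z)\big), & z&\in C_2:=\{\|\vartheta\|\le1+\delta\},\\
z^+&=G_2(z):=(\Upsilon(\vartheta),\omega,\rho), & z&\in D_2:=\{\|\vartheta\|\ge1+\delta\}.
\end{aligned}
$$

Note that $G_2(D_2)\subset C_2\setminus D_2$.

**The loop $\mathcal H_1$ in the base space** has state

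$$
x=(R,\hat q,m,\omega,\rho)\in\mathrm{SO}(3)\times\mathbb S^3\times\{\pm1\}\times\mathbb R^3\times\Lambda ,
$$

where $\hat q$ is the memory. Let

$$
d(x)=1-\max\{\hat q^\top p:\ p\in\mathbb S^3,\ \mathcal R(p)=R\},\qquad X=\{x:d(x)<1\}.
$$

The function $d$ is written $\operatorname{dist}(\hat q,\mathcal Q(R))$ in [1]. On $X$ the maximizer $\Phi$ is unique, and the controller receives $z(x)=(\varphi^{-1}(m\Phi),\omega,\rho)$. The dynamics are as follows, with unlisted variables held constant.

- *Flow*, if $z(x)\in C_2$ and $d(x)\le\alpha$: $\ \dot R=R[\omega]_\times$, $\ J\dot\omega=[J\omega]_\times\omega+\tau(z(x))$, $\ \dot\rho=f(z(x))$.
- *Switch*, if $z(x)\in D_2$: $\ m^+=-m$.
- *Reset*, if $d(x)\ge\alpha$: $\ \hat q^+=\Phi$.

When several options are available, any may be taken. The set $X$ is open. No solution leaves it, because flows keep $d\le\alpha$, switches preserve $d$, and resets give $d=0$. The theorems of [1] concern initial states in $X$, so $X$ is taken as the state space of $\mathcal H_1$.

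## III. Properties of the Map $\Psi$

The idea is to replace the memory by its offset from the current quaternion. Let $\mathbb S^3_+=\{\eta\in\mathbb S^3:\eta_0>0\}$ and define

$$
\Psi:X\to\chi_2\times\mathbb S^3_+\times\{\pm1\},\qquad \Psi(x)=(z(x),\eta,m),\qquad \eta=\hat q^*\Phi .
$$

This map leaves $(\omega,\rho)$ unchanged. Denote its remaining part by $h:(R,\hat q,m)\mapsto(\vartheta,\eta,m)$. Put

$$
a=\sqrt{2\alpha},\qquad K=\{\eta\in\mathbb S^3:\|\eta-\mathbf 1\|\le a\}.
$$

Since $\alpha<1$, the cap $K$ is a compact subset of $\mathbb S^3_+$.

**Lemma 1.** *The map $\Psi$ is a homeomorphism, and $h$ is a diffeomorphism where $\vartheta\neq\infty$. In the coordinates $y=(z,\eta,m)=\Psi(x)$, the system $\mathcal H_1$ is*

$$
\begin{array}{lll}
\text{flow:}&\dot z=F_2(z),\quad\dot\eta=\tfrac12\eta\omega,&\text{if } z\in C_2,\ \eta\in K,\\[2pt]
\text{switch:}&z^+=G_2(z),\quad m^+=-m,&\text{if } z\in D_2,\\[2pt]
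\text{reset:}&\eta^+=\mathbf 1,&\text{if } \|\eta-\mathbf 1\|\ge a .
\end{array}\tag{1}
$$

*Proof:* See Appendix I.

## IV. Solutions of the Hybrid Path-Lifting Loop

In (1), the variable $z$ follows the laws of $\mathcal H_2$, and resets do not move it. It remains to control the number of resets. For a solution $y$ of (1), let $N(t,j)$ count the resets among its first $j$ jumps. The angular velocity never jumps, so it is a continuous function $\omega(t)$ of ordinary time.

**Lemma 2.** *The solutions $y=(z,\eta,m)$ of (1) have the following properties.*

1. *$N(t,j)\le1+\dfrac1{2a}\displaystyle\int_0^t\|\omega(s)\|\,ds$.*
2. *$\|\eta(t,j)\|_K\le\|\eta(0,0)\|_K$, and $\eta(t,j)\in K$ whenever $t+j>1$.*
3. *The formula $\bar y(t,j-N(t,j))=z(t,j)$ defines a solution $\bar y$ of $\mathcal H_2$. For every $y_0=(z_0,\eta_0,m_0)$, the map $y\mapsto\bar y$ sends the maximal solutions of (1) from $y_0$ onto the maximal solutions of $\mathcal H_2$ from $z_0$.*

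*Proof:* See Appendix II.

## V. Equivalence of Stability in the Covering and Base Spaces

Given a nonempty compact set $\mathcal A_\vartheta\subset\chi_2$ and a set $\mathcal B_\vartheta\subset\chi_2$, define, as in [1],

$$
\mathcal A=\{x\in X:z(x)\in\mathcal A_\vartheta\cap C_2,\ d(x)\le\alpha\},\qquad
\mathcal B=\{x\in X:z(x)\in\mathcal B_\vartheta\}.
$$

In the new coordinates both are products:

$$
\Psi(\mathcal A)=(\mathcal A_\vartheta\cap C_2)\times K\times\{\pm1\},\qquad
\Psi(\mathcal B)=\mathcal B_\vartheta\times\mathbb S^3_+\times\{\pm1\}.\tag{2}
$$

In particular, $\mathcal A$ is compact.

**Theorem 1.** *The following are equivalent.*

*(a) The set $\mathcal A_\vartheta$ is asymptotically stable for $\mathcal H_2$ with basin $\mathcal B_\vartheta$.*

*(b) The set $\mathcal A$ is asymptotically stable for $\mathcal H_1$ on $X$ with basin $\mathcal B$, and*

$$
G_2(\mathcal A_\vartheta\setminus C_2)\subset\mathcal A_\vartheta.\tag{3}
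$$

*Proof:* See Appendix III.

The implication (a)⇒(b) gives the direct part of [1, Theorem 1] with no added hypothesis. Condition (3) is vacuous when $\mathcal A_\vartheta\subset C_2$. It is absent from the converse printed in [1], but it cannot be omitted, because $\mathcal A$ carries no information about $\mathcal A_\vartheta\setminus C_2$ (see Section VI). Theorem 1 thus proves that converse in every case in which it is true.

**Theorem 2.** *Let $\mathcal A_\vartheta=\{0\}\times\{0\}\times\mathcal A_\rho$ with $\mathcal A_\rho\subset\Lambda$ nonempty and compact. Let $\mu,\lambda\in(0,\infty)$ and $\mathcal B_\vartheta=\{z:\|z\|_{\mathcal A_\vartheta}<\mu\}$. Then $\mathcal A_\vartheta$ is exponentially stable for $\mathcal H_2$ on $\mathcal B_\vartheta$ with rate $\lambda$ if and only if $\mathcal A$ is exponentially stable for $\mathcal H_1$ on $\mathcal B$ with rate $\lambda$.*

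*Proof:* See Appendix IV.

Since $R=I_3$ exactly when $\vartheta\in\{0,\infty\}$, the set $\mathcal A$ here is given by $R=I_3$, $\omega=0$, $\rho\in\mathcal A_\rho$, $\|\vartheta\|\le1+\delta$, and $d\le\alpha$. This is the target of [1, Theorem 2], whose proof also takes $\mu$ finite. For a global design, Theorem 2 applies for every $\mu$, with a constant that may grow with $\mu$.

## VI. Application to a Feedback Law Showing Sharpness

One controller shows that both (3) and the finiteness of $\mu$ matter. This section is not used in the proofs of the theorems.

**Proposition 1.** *Let $J=I_3$, $\alpha=1/8$, and $\delta>0$. Take no controller state and*

$$
\tau=-\tfrac14\max\{1,\|\omega\|^2\}\,\vartheta-\omega .
$$

1. *The set $\mathcal A_\vartheta=\{0\}$ is exponentially stable for $\mathcal H_2$ on $\mathcal B_\vartheta=\{\vartheta\ne\infty\}$, but $\mathcal A$ is not exponentially stable for $\mathcal H_1$ on $\mathcal B$ with any rate.*
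2. *Let $\mathcal A_\vartheta=\{0,(\vartheta',0)\}$ with $1+\delta<\|\vartheta'\|<\infty$. Then $\mathcal A$ is asymptotically stable for $\mathcal H_1$, but $\mathcal A_\vartheta$ is not stable for $\mathcal H_2$.*

*Proof:* See Appendix V.

## VII. Conclusion

Once the memory is expressed relative to the current quaternion, the loop on SO(3) becomes the MRP loop driving a variable that is reset whenever it drifts too far. Targets and basins become products, which gives the asymptotic result. The number of resets is bounded in terms of $\int\|\omega\|$, which gives the exponential result on every ball of finite radius with no loss of rate.

## Appendix I: Proof of Lemma 1

On $X$, the quaternion $\Phi$ is the unique preimage of $R$ with $\hat q^\top\Phi>0$. By (F1), it is locally a smooth inverse branch of $\mathcal R$ evaluated at $R$. Moreover,

$$
\eta_0=\hat q^\top\Phi=1-d>0,\qquad\|\eta-\mathbf 1\|^2=2d.\tag{4}
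$$

The inverse of $h$ is given by

$$
R=\mathcal R(\varphi(\vartheta)),\qquad\hat q=m\,\varphi(\vartheta)\,\eta^* .
$$

Indeed, these formulas are forced by $\Phi=m\varphi(\vartheta)$ and $\eta=\hat q^*\Phi$. Conversely, for any $\eta\in\mathbb S^3_+$ they give $\hat q^\top(m\varphi(\vartheta))=\eta_0>0$, so that $\Phi=m\varphi(\vartheta)$ and $\hat q^*\Phi=\eta$. The regularity claims now follow from (F2).

By (4), the flow, switch, and reset conditions become those in (1). A switch fixes $\Phi$ and $\eta$ and negates $m\Phi$, so $\vartheta^+=\Upsilon(\vartheta)$. A reset fixes $\Phi$ and $m$, hence $z$, and gives $\eta^+=\Phi^*\Phi=\mathbf 1$.

Along flows, $\dot\Phi=\frac12\Phi\omega$ by (F3). Multiplying on the left by the constants $\hat q^*$ and $m$ shows that $\eta$ and $m\Phi$ obey the same equation. Hence $\dot\vartheta=T(\vartheta)\omega$, again by (F3). The equations for $(\omega,\rho)$ are unchanged. Flows occur where $h$ is a diffeomorphism, so they correspond in both directions. ∎

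## Appendix II: Proof of Lemma 2

*1)* Between consecutive resets, $\eta$ travels from $\mathbf 1$ to a point at distance at least $a$. Its speed is $\|\omega\|/2$, and switches do not move it. Each such interval therefore contributes at least $2a$ to $\int\|\omega\|$.

*2)* Once $\eta$ is in $K$, it stays there. While it is outside $K$, the solution cannot flow, a switch leaves $\eta$ unchanged, and a reset puts it in $K$. Two switches cannot occur in immediate succession, since $G_2(D_2)\cap D_2=\emptyset$. So $\eta(t,j)\notin K$ forces $t=0$, $j\le1$, and $\eta(t,j)=\eta(0,0)$.

*3)* Resets fix $z$, while flows and switches move it according to $\mathcal H_2$. Deleting the resets and joining the adjacent flow intervals therefore gives a solution $\bar y$ of $\mathcal H_2$.

Suppose a solution $\zeta$ of $\mathcal H_2$ properly extends $\bar y$. Then $\operatorname{dom}\bar y$ lies in a compact part of $\operatorname{dom}\zeta$, so $t$ and $\omega$ are bounded along $y$. By part 1, $y$ has finitely many jumps, and $\eta$ has a final value or limit. Continue from there as follows:

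- let $z$ follow $\zeta$, negating $m$ at each jump of $\zeta$;
- integrate the linear equation $\dot\eta=\frac12\eta\omega$, resetting $\eta$ as soon as $\|\eta-\mathbf 1\|\ge a$.

By part 1, only finitely many resets are inserted on each compact part of $\operatorname{dom}\zeta$. The result is thus an extension $y'$ of $y$ with $\overline{y'}=\zeta$.

It follows that $\bar y$ is maximal whenever $y$ is. Now let $\zeta$ be a maximal solution from $z_0$. The same construction, started from the one-point solution $y_0$, gives $y$ with $\bar y=\zeta$. Any maximal extension of $y$ is mapped to an extension of $\zeta$, which must be $\zeta$ itself. ∎

## Appendix III: Proof of Theorem 1

Put $S=\mathcal A_\vartheta\cap C_2$. By Lemma 1, one may replace $\mathcal H_1$ by (1) and $\mathcal A$ by $\Psi(\mathcal A)=S\times K\times\{\pm1\}$.

*Stability.* By compactness, the sets $U\times\{\|\eta\|_K<\varepsilon\}\times\{\pm1\}$, with $U$ a neighborhood of $S$ and $\varepsilon>0$, form a neighborhood base of $\Psi(\mathcal A)$. The condition $\|\eta\|_K<\varepsilon$ persists along solutions by Lemma 2.2. By Lemma 2.3, the $z$-components of the solutions from $y_0$ visit exactly the points that solutions of $\mathcal H_2$ visit from $z_0$. Hence $\Psi(\mathcal A)$ is stable if and only if $S$ is.

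*Attraction.* A solution $y$ is bounded if and only if $\bar y$ is. In that case Lemma 2.1 gives $N(t,j)\le1+ct$ for some $c$, so $y$ is complete if and only if $\bar y$ is. For such complete solutions, Lemma 2.2 shows that $y$ converges to $\Psi(\mathcal A)$ if and only if $\bar y$ converges to $S$. By Lemma 2.3, the basin of $\Psi(\mathcal A)$ is therefore the basin of $S$ times $\mathbb S^3_+\times\{\pm1\}$.

In view of (2), this proves the theorem when $\mathcal A_\vartheta\subset C_2$. For other targets, it remains to compare $S$ with $\mathcal A_\vartheta$ within $\mathcal H_2$.

*Targets not contained in $C_2$.* Solutions of $\mathcal H_2$ lie in $C_2$ at all $(t,j)\ne(0,0)$. If $U$ is a neighborhood of $S$, then $U\cup(\chi_2\setminus C_2)$ is a neighborhood of $\mathcal A_\vartheta$ with the same intersection with $C_2$. So the two sets have the same basin, and stability of $\mathcal A_\vartheta$ implies stability of $S$. A stable compact set is also forward invariant, which gives (3). Thus (a) implies (b).

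Conversely, assume (b), so that $S$ is asymptotically stable. Given a neighborhood $U$ of $\mathcal A_\vartheta$, choose an open neighborhood $V$ of $S$, inside the basin, from which solutions stay in $U$. By (3) and the continuity of $G_2$, the set

$$
V\cup\big((U\cap G_2^{-1}(V))\setminus C_2\big)
$$

is a neighborhood of $\mathcal A_\vartheta$. Every maximal solution from it either starts in $V$, or starts in $U$ and jumps at once into $V$. So this neighborhood lies in the basin and its solutions stay in $U$, which proves (a). ∎

## Appendix IV: Proof of Theorem 2

*Comparison of distances.* By (2), the distance from $y$ to $\Psi(\mathcal A)$ is

$$
|y|:=\big(\|z\|_{\mathcal A_\vartheta}^2+\|\eta\|_K^2\big)^{1/2}.
$$

Solutions from $\mathcal B$ satisfy $\|\vartheta\|\le M:=\max\{\mu,1+\delta\}$. There is $L\ge1$ such that

$$
L^{-1}\|x\|_{\mathcal A}\le|\Psi(x)|\le L\|x\|_{\mathcal A}\qquad\text{for all }x\in X\text{ with }\|\vartheta\|\le M.\tag{5}
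$$

To see this, write $\mathcal A=P\times\{0\}\times\mathcal A_\rho$, where $P=h^{-1}(\{0\}\times K\times\{\pm1\})$ is compact. Since $\Psi$ fixes $(\omega,\rho)$, it suffices to compare $\|\xi\|_P$ with $\|h(\xi)\|_{h(P)}$ for $\xi=(R,\hat q,m)$. On a small compact neighborhood of $P$, the diffeomorphism $h$ is bi-Lipschitz. Outside that neighborhood, both distances are bounded away from zero, and both are bounded above because $\|\vartheta\|\le M$. This gives (5). It is therefore enough to prove the theorem for system (1) and the distance $|y|$.

*From $\mathcal H_2$ to $\mathcal H_1$.* Let $y$ start in $\Psi(\mathcal B)$. The hypothesis applied to $\bar y$ gives

$$
\|z(t,j)\|_{\mathcal A_\vartheta}\le\kappa e^{-\lambda(t+j-N(t,j))}\|z(0,0)\|_{\mathcal A_\vartheta}.\tag{6}
$$

Since $N(t,j)\le j$, it follows that $\|\omega(t)\|\le\kappa\mu e^{-\lambda t}$. Lemma 2.1 then yields

$$
N(t,j)\le N^*:=1+\frac{\kappa\mu}{2a\lambda}.
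$$

By Lemma 2.2, $\|\eta(t,j)\|_K\le e^{\lambda}e^{-\lambda(t+j)}\|\eta(0,0)\|_K$. Combining this with (6), and using $\kappa,N^*\ge1$, gives

$$
|y(t,j)|\le\kappa e^{\lambda N^*}e^{-\lambda(t+j)}|y(0,0)| .
$$

*From $\mathcal H_1$ to $\mathcal H_2$.* Let $\zeta$ be a maximal solution from $z_0\in\mathcal B_\vartheta$. By Lemma 2.3, $\zeta=\bar y$ for some $y$ starting at $(z_0,\mathbf 1,1)\in\Psi(\mathcal B)$. For each $(t,i)\in\operatorname{dom}\zeta$ there is $j\ge i$ with $\zeta(t,i)=z(t,j)$. If $\kappa'$ is the constant for (1), then

$$
\|\zeta(t,i)\|_{\mathcal A_\vartheta}\le|y(t,j)|\le\kappa' e^{-\lambda(t+j)}|y(0,0)|\le\kappa' e^{-\lambda(t+i)}\|z_0\|_{\mathcal A_\vartheta}.\qquad∎
$$

## Appendix V: Proof of Proposition 1

*1)* Put $u=\|\vartheta\|^2$, $v=\vartheta^\top\omega$, $s=\|\omega\|^2$, and $k=\max\{1,s\}$. Along flows,

$$
\dot u=\tfrac12(1+u)v,\qquad
\dot v=\tfrac14(1-u)s+\tfrac12v^2-\tfrac14ku-v,\qquad
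\dot s=-\tfrac12kv-2s.\tag{7}
$$

Let $g(s)=e^s$ on $[0,1]$ and $g(s)=e\cdot s$ for $s\ge1$, so that $g=kg'$ and $1\le g'\le e$. Define $W=(1+u)g(s)-1$, an exponentiated variant of the logarithmic Lyapunov function of Tsiotras [10]. On $C_2$ there is a constant $c$ with

$$
2|v|\le\|z\|^2\le W\le c\|z\|^2,\qquad
\dot W=-2(1+u)g'(s)\,s\le-2s,\qquad
\dot v\le cs-\tfrac18u .
$$

At jumps, $1+W^+=(1+W)/u$, so $W^+\le(1+\delta)^{-2}W$. For small $\varepsilon>0$, the function $W+\varepsilon v$ is thus comparable to $\|z\|^2$ on $C_2$, decays exponentially along flows, and contracts by a fixed factor at jumps. A state outside $C_2$ enters $C_2$ in one jump, which reduces $\|z\|$. This proves the claim for $\mathcal H_2$.

Now start $\mathcal H_1$ with $u=\frac12$, $v=0$, $\|\omega\|=w\ge3$, and $\eta=\mathbf 1$. On $[0,1]$, the unique solution of (7) is $(u,v,s)=(\frac12,0,w^2e^{-2t})$, so no switch occurs. On this interval,

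$$
\dot\vartheta=\tfrac18\omega+\tfrac12\vartheta\times\omega,\qquad
\ddot\vartheta=-\dot\vartheta-\tfrac9{32}s\,\vartheta ,
$$

so $\vartheta$ stays in a fixed plane through the origin. Hence $q=\varphi(\vartheta)=(\frac13,\frac43\vartheta)$ runs around a circle of radius $\sqrt8/3$ at speed at least $w/(2e)$.

Between resets, $m\hat q$ is constant and $\|q-m\hat q\|=\|\eta-\mathbf 1\|\le\frac12$. The circle has diameter greater than $1$, so every full turn contains a reset. The jump count $j$ at $t=1$ therefore tends to infinity with $w$. On the other hand, $\|x(1,j)\|_{\mathcal A}\ge w/e$ and $\|x(0,0)\|_{\mathcal A}\le w+c'$, with $c'$ independent of $w$. No pair $(\kappa,\lambda)$ can serve for all $w$.

*2)* By part 1 and the continuity of $\tau$, the origin is asymptotically stable for $\mathcal H_2$. Adding $(\vartheta',0)$ to the target leaves $\mathcal A$ unchanged, so $\mathcal A$ is asymptotically stable by Theorem 1. However, $(\vartheta',0)$ jumps to $(\Upsilon(\vartheta'),0)\notin\mathcal A_\vartheta$, so $\mathcal A_\vartheta$ is not stable. ∎
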